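# Learning Curves for Clustering with Random and Selected Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that must-link and cannot-link constraints improve clustering faster when they are selected than when they are drawn at random. This paper determines the size of that advantage, in the minimax sense, for every fixed number $k$ of classes. To come within $\varepsilon$ of the most accurate clustering in a family of fixed dimension, $\Theta(\varepsilon^{-2})$ selected constraints are necessary and sufficient. For $k\ge3$, the number of random constraints grows with the number $n$ of data points and passes through three regimes. It is $\Theta(n^{(k-2)/(k-1)})$ for small constant $\varepsilon$, stays at $\Theta(n)$ over a polynomial range of $\varepsilon$, and reaches $\Theta(n^{(3k-5)/(2k-3)})$ at the accuracy of fully labeled data. A polynomial gap persists for nearly separated classes and for Gaussian mixtures. Adaptivity is not needed to obtain this advantage: one fixed constraint graph attains the optimal active rate.

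## 1 Introduction

In *semi-supervised clustering*, a large unlabeled dataset comes with a few constraints stating that two points belong to the same class (must-link) or to different classes (cannot-link). Basu, Banerjee and Mooney [7] found that actively selected constraints give much steeper learning curves than random ones. They observed that a small set of random constraints rarely joins even three points, which spoils the initialization of their algorithm. They asked for better guarantees on the improvement of active over random selection.

Their observation concerns one algorithm. It leaves open whether a better algorithm could do as well with random constraints as with selected ones. Later guarantees for learning the classes from random pairs cover two classes [6], or assume conditions under which pairs identify the classes [15].

We answer the question with matching upper and lower bounds over all algorithms. With three classes, for example, a constant number of selected constraints gives any fixed accuracy, while random constraints must number about $\sqrt n$. Matching the accuracy of fully labeled data takes about $n$ selected constraints and about $n^{4/3}$ random ones.

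The reason is that a connected group of $t$ constrained points carries information about the power sums of the class distributions up to order $t$. Separating $k$ classes can require order $k$, and a sparse random graph has few connected groups of that size. In a denser graph the large classes percolate and become easy to learn, but the same obstruction reappears among the small classes.

Section 2 gives the framework and the main results. Section 3 presents a rate-optimal algorithm for random constraints, and Section 4 a rate-optimal selection scheme. Section 5 proves the lower bounds. Section 6 treats nearly separated classes and Gaussian mixtures.

## 2 Pairwise Constrained Clustering

**2.1 Model.** The data $(x_1,l_1),\dots,(x_n,l_n)$ are drawn independently from a distribution $P$ on $\mathcal X\times[k]$, where $[k]=\{1,\dots,k\}$. The learner sees every feature $x_i$ and no label $l_i$. A constraint on a pair $\{i,i'\}$ states, without noise, whether $l_i=l_{i'}$. Class $h$ has measure $\nu_h(S)=P(x\in S,\ l=h)$ and mass $\pi_h=\nu_h(\mathcal X)$, which may be zero.

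A *clustering* is a map $g:\mathcal X\to[k]$. As in [7], it is evaluated on points that carry no constraints. We use its accuracy under the best matching of clusters to classes,
$$\mathrm{acc}(g)=\max_{\sigma}P\big(\sigma(g(x))=l\big),$$
where $\sigma$ ranges over the permutations of $[k]$.

Let $\mathcal H$ be a family of clusterings, such as the nearest-centroid partitions used by `KMeans`. Let $\mathcal F=\{g^{-1}(i):g\in\mathcal H,\ i\in[k]\}$ be its set of clusters. The *dimension* of $\mathcal H$ is the VC dimension of $\mathcal F$. The *excess error* of a clustering $\hat g$ is $\sup_{g\in\mathcal H}\mathrm{acc}(g)-\mathrm{acc}(\hat g)$.

We compare three ways of spending a budget $Q$.

- **Random.** Each pair is constrained independently with probability $p=2Q/n^2\le1$, giving about $Q$ constraints.
- **Active.** The learner asks at most $Q$ queries, each chosen using all the features and all earlier answers.
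- **Fixed.** The learner names at most $Q$ pairs of indices before seeing any data.

For each scheme, take the minimax expected excess error (best learner, worst $P$), and then its supremum over all $(\mathcal X,\mathcal H)$ of dimension at most $d$. This defines $R_{\rm rand}$, $R_{\rm act}$ and $R_{\rm fix}$. The learner may output a clustering outside $\mathcal H$.

Unless stated otherwise, the positive constants $c,C$ and those hidden by $\asymp$ and $O(\cdot)$ depend only on $k$. We make the usual measurability assumptions of VC theory.

**2.2 Main results.** Throughout, $k\ge2$ and $n\ge d\ge2$.

**THEOREM 1.** *(a) In the sparse range $0<Q\le n/4$,*
$$R_{\rm rand}\asymp\min\Big\{1,\ \Big(\frac dQ\Big)^{1/4}+\Big(\frac{n^{k-2}}{Q^{k-1}}\Big)^{\frac1{2k}}\Big\}.$$
*(b) In the dense range $Q\ge40kn$, for $k\ge3$,*
$$R_{\rm rand}\asymp\sqrt{\frac dn}+\frac nQ\Big[\Big(\frac{dQ}{n^2}\Big)^{1/4}+\Big(\frac Q{n^2}\Big)^{\frac1{2k-2}}\Big].$$
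*For $k=2$ the rate in the dense range is $\sqrt{d/n}$.*

**THEOREM 2.** *For every $Q\ge1$,*
$$R_{\rm act}\asymp R_{\rm fix}\asymp\min\Big\{1,\sqrt{d/\min(Q,n)}\Big\}.$$

The upper bounds assume nothing about $P$. The lower bounds hold even if $\mathcal H$ contains the Bayes clustering $x\mapsto\arg\max_hP(l=h\mid x)$.

The two ranges of Theorem 1 are only a constant factor apart, so together they determine the required budget.

**COROLLARY 1.** *Fix $k\ge3$ and $d$, and let constants depend on both. For $Cn^{-1/2}\le\varepsilon\le c$, the budget needed for excess error $\varepsilon$ is of order $\varepsilon^{-2}$ for active or fixed constraints. For random constraints it is of order*
$$\begin{cases}
n\,(n\varepsilon^{2k})^{-1/(k-1)}&\text{if }\ \varepsilon\ge n^{-1/(2k)},\\
n&\text{if }\ n^{-1/(2k-2)}\le\varepsilon\le n^{-1/(2k)},\\
n\,(n\varepsilon^{2k-2})^{-1/(2k-3)}&\text{if }\ \varepsilon\le n^{-1/(2k-2)}.
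\end{cases}$$

**2.3 Notation.** Put
$$\lambda=np=2Q/n,\qquad \rho=\min(1,1/\lambda),\qquad M_t=n\rho\,(\lambda\rho)^{t-1}.$$
In the sparse range, $\rho=1$ and $M_t=n\lambda^{t-1}$ is the order of the number of connected groups of $t$ points. In the dense range, $\rho$ is the class mass at which must-links begin to percolate, and $M_t=n/\lambda$ for every $t$.

We use one fact about uniform convergence. Given $m$ independent observations, an event $A$, and a family of events $S$ of VC dimension at most $d'$, where $d'\ge1$, the empirical frequencies $\hat P$ satisfy
$$\text{(2.1)}\qquad \mathbf E\sup_S\big|\hat P(A\cap S)-P(A\cap S)\big|^2\le Cd'P(A)/m .$$
For $P(A)=1$ this is the standard VC bound [9]. The general case follows by conditioning on the number of observations in $A$.

## 3 Clustering Algorithm

This section proves the upper bounds of Theorem 1. We may assume that $n$ exceeds any given constant. In the dense range we may also assume $\lambda\le\sqrt n$, because constraints can be discarded at random and the claimed rate at $\lambda=\sqrt n$ is already $\sqrt{d/n}$.

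It suffices to estimate the class measures. If, after one permutation of the classes, $|\hat\nu_h(S)-\nu_h(S)|\le\Delta$ for all $h$ and all $S\in\mathcal F$, then maximizing the estimated accuracy over $\mathcal H$ gives excess error at most $2k\Delta$.

Take disjoint sets $V_0,V_1,V_2$ of $n_0=\lfloor n/3\rfloor$ points each.

**3.1 Anchors.** A *neighborhood* is a connected component of the must-link graph on $V_0$. In the dense range, examine the neighborhoods with at least $1/p$ points in decreasing order of size. Accept one as an *anchor* if it has a cannot-link to every anchor accepted so far. In the sparse range, accept none.

Anchors come from distinct classes. If class $h$ has an anchor $K_h$, put $w_h=(1-p)^{|K_h|}\le1/e$. Otherwise call the class *free* and put $w_h=1$. The learner knows the number $j$ of free classes.

**LEMMA 1.** *With probability at least $1-Cn^2e^{-\sqrt n}$, every class satisfies $w_h\pi_h\le80\rho$, and in the dense range $j\le k-1$.*

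*Proof.* Only the dense range needs an argument. Call a class heavy if $\pi_h\ge80/\lambda$. A heavy class exists because $\lambda\ge80k$.

By the Chernoff bound, a heavy class has $n_h\ge n\pi_h/8$ points in $V_0$, except with probability $e^{-\sqrt n}$. Then $pn_h\ge10$ and $n_h\ge10\sqrt n$. If all its neighborhoods had fewer than $n_h/4$ points, its points could be split into two parts, each of size at least $n_h/4$, with no constraint between them. This has probability at most $2^{n_h}e^{-3pn_h^2/16}\le e^{-n_h}$. So its largest neighborhood has at least $n\pi_h/32\ge1/p$ points.

Given the labels, constraints between classes are independent of constraints within classes. Two neighborhoods of size at least $1/p$ from different classes therefore lack a cannot-link with probability at most $e^{-1/p}\le e^{-\sqrt n}$. If this happens for no such pair, a largest neighborhood of every heavy class is accepted. For those classes $w_h\pi_h\le\pi_he^{-\lambda\pi_h/32}\le32/\lambda$. For the others the bound is immediate. ■

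From now on we condition on the data and constraints within $V_0$, and assume the conclusion of Lemma 1.

**3.2 Moments.** The *moments* of the free classes are
$$T_t(S_1,\dots,S_t)=\sum_{h\text{ free}}\nu_h(S_1)\cdots\nu_h(S_t).$$
They are at most $C\rho^t$, so in the dense range the sampling noise of the large classes could swamp them. We avoid this by removing every point that is must-linked to an anchor, and then counting must-link paths among the remaining points. Appendix A.2 gives the estimates and proves the following.

**LEMMA 2.** *Let $\mathcal G$ be a fixed family of sets of VC dimension at most $d'$, where $d'\ge1$, and let $i\in\{1,2\}$. From the features of $V_i$, the constraints within $V_i$, and the constraints between $V_i$ and $V_0$, one can compute estimates with*
$$\mathbf E\sup_{\mathcal G}|\hat\nu_h-\nu_h|\le C\sqrt{d'/n}\quad(h\text{ anchored}),\qquad
\mathbf E\sup_{\mathcal G^t}|\hat T_t-T_t|\le C\rho^t\sqrt{d'/M_t}\quad(t\le k).$$

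The next lemma, proved in Appendix A.3, converts moments into measures.

**LEMMA 3.** *Consider two lists of $j$ points in $[-80,80]^r$. Suppose that for every monomial of degree at most $j$, its sums over the two lists differ by at most $\gamma$. Then the lists can be matched so that matched points are within distance $C_{j,r}\gamma^{1/j}$.*

**3.3 Reconstruction.** Using moments of order $j$ uniformly over $\mathcal F$ would give an error of order $\rho(d/M_j)^{1/(2j)}$, which is too large. The algorithm in Figure 1 instead uses second moments to reduce $\mathcal F$ to at most $j$ sets. It estimates the higher moments on those sets only.

> **Algorithm:** `MomentCluster`
>
> **Input:** Data points, random constraints, $p$, $k$, family $\mathcal H$.
>
> **Output:** A clustering in $\mathcal H$.
>
> **Method:**
> 1. Find the anchors in $V_0$, and the number $j$ of free classes.
> 2. From $V_1$, estimate the anchored measures, $T_1$ and $T_2$ on $\mathcal F$. If $j\le1$, use $\hat T_1$ for the free class, if there is one, and go to step 7.
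> 3. Find a map $b:\mathcal F\to[0,80]^j$ minimizing $\sup_{S,S'}|\langle b(S),b(S')\rangle-\rho^{-2}\hat T_2(S,S')|$.
> 4. Choose $S_1,\dots,S_r\in\mathcal F$, with $r\le j$, such that every $b(S)$ equals $\sum_ic_i(S)\,b(S_i)$ with $|c_i(S)|\le2$.
> 5. From $V_2$, estimate $T_1,\dots,T_j$ on $\{S_1,\dots,S_r\}$. Find $y_1,\dots,y_r\in[0,80]^j$ minimizing the maximum, over $t\le j$ and all indices, of $|\sum_hy_{i_1,h}\cdots y_{i_t,h}-\rho^{-t}\hat T_t(S_{i_1},\dots,S_{i_t})|$.
> 6. Estimate the vector $(\nu_h(S))_{h\text{ free}}$ by $\rho\sum_ic_i(S)\,y_i$.
> 7. Return a clustering in $\mathcal H$ of largest estimated accuracy.

Figure 1: Algorithm `MomentCluster`. Steps 3 and 7 are solved to within $1/n$.

Step 4 is the barycentric spanner construction of [4]. Among the vectors $b(S)$, take a basis of their span whose absolute determinant is at least half the supremum. Cramer's rule then gives $|c_i(S)|\le2$.

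*Proof of the upper bounds in Theorem 1.* The anchored classes, and the case $j\le1$, arise only in the dense range. By Lemma 2 they contribute error $O(\sqrt{d/n})$.

Let $j\ge2$, and put $v(S)=\rho^{-1}(\nu_h(S))_{h\text{ free}}\in[0,80]^j$. Let $Z_1$ and $Z_2$ be the largest errors of the rescaled moment estimates used in steps 3 and 5. The sets $S_i$ do not depend on $V_2$, and $M_t$ is nonincreasing in $t$. So Lemma 2 gives
$$\mathbf EZ_1\le C\sqrt{d/M_2},\qquad \mathbf EZ_2\le CM_j^{-1/2}.$$

Since $v$ is a candidate in step 3, the inner products of $v$ and those of $b$ differ by at most $2Z_1+1/n$. The quantity $\|v(S)-\sum_ic_i(S)v(S_i)\|^2$ is a linear combination of inner products, and the same combination vanishes for $b$. Hence, for all $S\in\mathcal F$,
$$\Big\|v(S)-\sum_ic_i(S)v(S_i)\Big\|^2\le(1+2r)^2(2Z_1+1/n).$$

The vectors $v(S_i)$ are candidates in step 5. Apply Lemma 3, with $\gamma=2Z_2$, to the points $(v_h(S_i))_{i\le r}$ and $(y_{i,h})_{i\le r}$, both indexed by $h$. After one permutation of the free classes, $\|y_i-v(S_i)\|\le CZ_2^{1/j}$ for all $i$.

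The error in step 6 is therefore at most $C\rho\,(Z_1^{1/2}+Z_2^{1/j}+n^{-1/2})$, uniformly over $\mathcal F$. By Jensen's inequality its expectation is at most
$$C\rho\big[(d/M_2)^{1/4}+M_j^{-1/(2j)}\big].$$
In the sparse range $j=k$, which gives (a). In the dense range $j\le k-1$ and $M_j=n/\lambda\ge1$, which gives (b). The failure probability in Lemma 1 is $O(n^{-1/2})$. ■

## 4 Constraint Selection Algorithm

The scheme of [7] first finds representatives of the classes and then compares further points with them. We keep these two phases, but fix all queries in advance (Figure 2).

> **Algorithm:** `HubsAndLeaves`
>
> **Input:** Data points, oracle, budget $Q$, family $\mathcal H$.
>
> **Output:** A clustering in $\mathcal H$.
>
> **Method:**
> 1. Put $t=\lfloor\sqrt{\min(Q,n)/2}\rfloor$. Call the first $t$ points *hubs*, and query every pair of hubs.
> 2. Give each hub $t$ further points of its own, its *leaves*. Query each leaf against its hub.
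> 3. For each class $h$ found among the hubs, pool the leaves of its hubs. Let $\hat\nu_h(S)$ be the fraction of them that lie in $S$ and are must-linked to their hub. For the other classes put $\hat\nu_h=0$.
> 4. Return a clustering in $\mathcal H$ of largest estimated accuracy, to within $1/n$.

Figure 2: Algorithm `HubsAndLeaves`

*Proof of the upper bound in Theorem 2.* We may assume $t\ge1$. The scheme uses at most $n$ points and $Q$ queries. Class $h$ has $m_h\sim\mathrm{Bin}(t,\pi_h)$ hubs.

If $m_h=0$, its estimation error is at most $\pi_h$. This case contributes at most $\pi_h(1-\pi_h)^t\le1/t$ to the expected error.

If $m_h\ge1$, then (2.1) bounds the conditional mean square of the uniform error by $Cd\pi_h/(m_ht)$. Moreover,
$$\mathbf E\big[\mathbb 1[m_h\ge1]/m_h\big]\le2\,\mathbf E\big[1/(m_h+1)\big]\le2/(t\pi_h).$$
The class mass cancels, so every class is estimated with expected uniform error $O(\sqrt d/t)$. This bounds $R_{\rm fix}$, and $R_{\rm act}\le R_{\rm fix}$. ■

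## 5 Lower Bounds

In each construction below, $\mathcal H$ consists of the Bayes clusterings of the distributions used. The excess error of $g$ is then
$$\min_\sigma\mathbf E\big[\max_hP(h\mid x)-P(\sigma(g(x))\mid x)\big],$$
a sum of nonnegative costs over the points that $\sigma\circ g$ labels differently from the Bayes clustering.

We use two standard tools [17].

- **Le Cam's bound.** Suppose that for every clustering, the excess errors under two distributions sum to at least $\Gamma$. If the two laws of the observations have KL divergence at most $1/2$, the minimax excess error is at least $\Gamma/4$.
- **Fano's inequality.** For any laws $\mathbb P,\mathbb P_0$ and any event $E$, we have $\mathbb P(E)\ln(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\ln2$.

**5.1 Information in a random graph.** Let $P$ be a distribution that does not use class $k$. Its *dilution* draws from $P$ with probability $\rho/4$, and otherwise returns a new feature value $*$ with label $k$. Dilution multiplies the cost of each mislabeled point by $\rho/4$. Adding the cluster $\{*\}$ keeps the dimension of our families at most $d$.

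**LEMMA 4.** *Let $1\le t\le k$. Suppose that on every connected constraint graph with $s$ points, the laws of the features and answers under $P$ and $P'$ coincide if $s<t$, and have KL divergence at most $\beta s^{2k}(1.1)^s$ otherwise. Then, in the sparse range, the laws of the entire observation have KL divergence at most $C\beta M_t$. In the dense range the same bound holds for the dilutions of $P$ and $P'$.*

*Proof.* In the sparse range, condition on the constraint graph. Its components are independent, so their divergences add. If a point lies in a component of size at least $s\ge2$, the first $s-1$ steps of a graph search from it discover at least $s-1$ points. By the Chernoff bound, this has probability at most
$$\Pr\big[\mathrm{Bin}(n(s-1),p)\ge s-1\big]\le(\lambda e^{1-\lambda})^{s-1}.$$

In the dense range, condition also on the set of points with feature $*$. Answers involving those points are determined by the features, so only the graph on the other points matters. Counting spanning trees, its expected number of components of size $s$ is at most
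$$\binom ns s^{s-2}(\rho/4)^sp^{s-1}\le n\rho\,(e/4)^{s-1}.$$

In both ranges, then, the expected number of components of size $s$ is at most $n\rho\,\zeta^{s-1}$, for some $\zeta\le\min(0.83,\ e\lambda\rho)$. Since $0.83\cdot1.1<1$,
$$\sum_{s\ge t}\beta s^{2k}(1.1)^s\,n\rho\,\zeta^{s-1}\le C\beta\,n\rho\,(\lambda\rho)^{t-1}.\qquad■$$

**5.2 Rotating the classes.** Let $2\le j\le k$ and $0<a\le1/40$. Let $x$ be uniform on the $2j$ angles that are odd multiples of $\pi/(2j)$. For $\theta\in\{0,\pi/j\}$ put
$$\text{(5.1)}\qquad P_\theta(l=h\mid x)=\frac1j\Big(1+a\cos\Big(x-\theta-\frac{2\pi h}j\Big)\Big),\qquad h\in[j].$$

The two Bayes clusterings are the two ways of pairing adjacent angles around the circle. Their clusters have at most two elements, so the dimension is at most 2. They are different partitions, so every clustering mislabels some angle under one of the two distributions. At each angle, the most probable class leads every other class by at least
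$$\frac aj\Big(\cos\frac\pi{2j}-\cos\frac{3\pi}{2j}\Big)\ge\frac{4a}{j^3}.$$
Thus Le Cam's bound applies with $\Gamma=ca$.

**LEMMA 5.** *The distributions (5.1) satisfy the hypothesis of Lemma 4 with $t=j$ and $\beta=4a^{2j}$.*

*Proof.* Fix a graph on $s$ points, their features and the answers. Let $L\subseteq[j]^s$ be the set of labelings consistent with the answers, which we may assume nonempty. Relative to the case $a=0$, the likelihood of the observation is
$$\Lambda_\theta=\frac1{|L|}\sum_{l\in L}\ \prod_{i=1}^s\Big(1+a\cos\Big(x_i-\theta-\frac{2\pi l_i}j\Big)\Big).$$

Regard $\theta$ as a real variable. The coefficient of $a^m$ is a trigonometric polynomial in $\theta$ of degree at most $m$. It has period $2\pi/j$, because $L$ is invariant under adding 1 modulo $j$ to all labels. For $m<j$ it is therefore constant. Consequently
$$|\Lambda_0-\Lambda_{\pi/j}|\le2\sum_{m\ge j}\binom sm a^m.$$
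This vanishes for $s<j$, and is always at most $2(sa)^j(1+a)^s$.

Also $\Lambda_\theta\ge(1-a)^s$. The $\chi^2$ divergence, which bounds the KL divergence, is thus at most $4(sa)^{2j}[(1+a)^2/(1-a)]^s$. The bracket is less than $1.1$. ■

Take $a=c\min(1,M_j^{-1/(2j)})$. Use $j=k$ in the sparse range, and $j=k-1$ with dilution in the dense range when $k\ge3$. Lemmas 4 and 5 and Le Cam's bound give
$$\text{(5.2)}\qquad R_{\rm rand}\ge c\rho\min\big(1,M_j^{-1/(2j)}\big).$$
In both cases the same argument also gives (5.2) with $j=2$.

**5.3 Dependence on the dimension.** We next show, in the sparse range and in the dense range with $k\ge3$, that
$$\text{(5.3)}\qquad R_{\rm rand}\ge c\rho\min\big(1,(d/M_2)^{1/4}\big).$$
For bounded $d$ this is (5.2) with $j=2$. So assume $d\ge\max(64,16\ln k!)$.

Let $x$ be uniform on $[d]$. For $z\in\{\pm1\}^d$, let classes 1 and 2 have conditional probabilities $(1+az_x)/2$ and $(1-az_x)/2$, where $a\le1/40$. On a connected graph, the answers determine the labels up to exchanging the two classes. The likelihood ratio against $a=0$ therefore contains only even powers of $a$. It equals 1 for $s=1$, and in general differs from 1 by at most $(sa)^2(1+a)^s$.

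By Lemma 4, with dilution in the dense range, the entire observation has KL divergence at most $Ca^4M_2$ from the case $a=0$. Choose $a=c\min(1,(d/M_2)^{1/4})$ so that this is at most $d/64$.

Draw $z$ uniformly. Let $E$ be the event that some relabeling of the output agrees with the Bayes clustering for $z$ on at least $3d/4$ elements of $[d]$. If the data are generated with $a=0$, the output is independent of $z$. Hoeffding's inequality then gives $\mathbb P_0(E)\le k!\,e^{-d/8}\le e^{-d/16}$. Fano's inequality yields $\mathbb P(E)\le1/2$. Outside $E$ the excess error is at least $a/4$, or $a\rho/16$ after dilution. This proves (5.3).

**5.4 Selected constraints.** Give the learner the labels of both points in every query. It then sees at most $m=\min(2Q,n)$ labels, chosen adaptively.

Use the undiluted family of Section 5.3 for large $d$, and the pair (5.1) with $j=2$ for bounded $d$. In both cases the features have the same law under all the distributions compared, and each new label adds at most $Ca^2$ to the KL divergence. The arguments above, with $a=c\min(1,\sqrt{d/m})$, give excess error at least $c\min(1,\sqrt{d/m})$. This completes the proof of Theorem 2.

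Revealing all $n$ labels shows in the same way that $R_{\rm rand}\ge c\sqrt{d/n}$. Together with (5.2) and (5.3), this completes the proof of Theorem 1.

*Proof of Corollary 1.* The claim for active and fixed constraints follows from Theorem 2. For fixed $d$, the rate in Theorem 1 is $\min\{1,(n\lambda^{k-1})^{-1/(2k)}\}$ when $\lambda\le1/2$, and $n^{-1/2}+(n\lambda^{2k-3})^{-1/(2k-2)}$ when $\lambda\ge80k$. Solving for $\lambda$ gives the first and third cases. Since constraints can be discarded, $R_{\rm rand}$ is nonincreasing in $\lambda$. So every target between the two ranges requires $\lambda\asymp1$. ■

## 6 Restricted Data Models

The hard distributions of Section 5 have heavily overlapping classes, and their features alone do not reveal the best clustering. A polynomial gap remains when either property is removed.

**6.1 Nearly separated classes.** When an accurate clustering exists, the threshold is $\sqrt n$ for every $k\ge3$. This is the scale at which the three-point neighborhoods studied in [7] first appear.

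**THEOREM 3.** *Let $k\ge3$ and $0<\delta\le1/(8k)$. Restrict to distributions in which every class has mass at least $1/(2k)$ and some $g\in\mathcal H$ has accuracy at least $1-\delta$. In the sparse range, with constants depending on $k$ and $\delta$,*
$$c\min(1,\sqrt n/Q)\le R_{\rm rand}\le C\big(\sqrt{d/Q}+\sqrt n/Q\big).$$

For fixed $d$, the rate is therefore $\min(1,\sqrt n/Q)$.

*Proof of the upper bound.* For a clustering with clusters $S_1,\dots,S_k$, let $A$ be the matrix with entries $A_{ih}=\nu_h(S_i)$. Then $AA^{\mathsf T}=(T_2(S_i,S_{i'}))_{i,i'}$. For the accurate clustering, suitably relabeled, the diagonal entries of $A$ are at least $1/(2k)-\delta$ and the other entries sum to at most $\delta$. So its least singular value is at least $1/(4k)$.

From $V_1$, choose a clustering in $\mathcal H$ that maximizes, to within $1/n$, the least singular value of $(\hat T_2(S_i,S_{i'}))_{i,i'}$. From now on $A$ denotes its matrix. From $V_2$, fit a matrix $Y\in[0,1]^{k\times k}$ to the moments of order at most 3 on its clusters, as in step 5 of Figure 1.

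Let $Z$ be $1/n$ plus the largest error in all these moment estimates. Lemma 2 gives $\mathbf EZ\le C(\sqrt{d/Q}+\sqrt n/Q)$. It suffices to obtain error $O(Z)$ whenever $Z$ is below a small constant. In that case $\|A^{-1}\|\le C$.

Put $W=A^{-1}Y$. Applying $A^{-1}$ to each index of the second and third moments gives
$$\sum_hW_{ih}^2=1+O(Z),\qquad\sum_hW_{ih}^3=1+O(Z),\qquad\sum_hW_{ih}^2W_{i'h}=O(Z)\quad(i'\ne i).$$
By the first two relations, row $i$ has an entry $W_{i\sigma(i)}=1+O(Z)$, and the squares of its other entries sum to $O(Z)$. The third relation then gives $W_{i'\sigma(i)}=O(Z)$ for $i'\ne i$. So $\sigma$ is injective, and $W$ is within $O(Z)$ of a permutation matrix.

For every $S$ we have $A\,(\nu_h(S))_h=(T_2(S_i,S))_i$. Hence $Y^{-1}(\hat T_2(S_i,S))_i$, with $\hat T_2$ taken from $V_1$, estimates the class measures to within $O(Z)$, uniformly over $\mathcal F$ and up to one permutation. ■

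*Proof of the lower bound.* Take $\mathcal X=\{0,1,\dots,k\}$. A point $h\ge1$ has mass $(1-\delta/2)/k$ and class probability vector $(1-\delta/2)e_h+\frac\delta{2k}\mathbf 1$. The point 0 has mass $\delta/2$ and vector $\frac14(e_1+e_2)+\frac1{2k}\mathbf 1$.

Define two distributions by rotating the first three coordinates of all these vectors about the axis $(1,1,1)$, through angle $a$ or $-a$. For small $a$, both are valid distributions that satisfy the restrictions. Each point $h\ge1$ keeps Bayes label $h$, with constant margin. The point 0 has Bayes label 1 under one distribution and 2 under the other, with margin at least $ca$. So $\Gamma\ge ca$, and the dimension is at most 2.

Rotation preserves inner products, so the two laws coincide on components with at most two points. On $s$ points, their ratio lies between $(1+Ca)^{-s}$ and $(1+Ca)^s$, so their $\chi^2$ divergence is at most $(Cas)^2(1+Ca)^{2s}$. For small $a$, Lemma 4 applies with $t=3$ and $\beta=Ca^2$. Take $a=c\min(1,M_3^{-1/2})$, and note that $M_3=4Q^2/n$. ■

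**6.2 Gaussian mixtures.** The objective of [7] is derived from Gaussian classes with identity covariance. In that model, even $n/4$ random constraints fail to improve the unsupervised minimax rate.

**THEOREM 4.** *Fix $D\ge2$. Restrict to $k$ equally likely classes $N(\mu_h,I_D)$ with $\|\mu_h\|\le1$, and let $\mathcal H$ be the nearest-centroid clusterings. With constants depending on $k$ and $D$, the minimax excess error with random constraints is $\asymp n^{-1/(2k)}$ for all $0\le Q\le n/4$.*

By Theorem 2, $O(n^{1/k})$ selected constraints already reach this rate, and $n/4$ of them give error $O(n^{-1/2})$.

*Proof.* For the upper bound, ignore the constraints. Sample averages of Hermite polynomials estimate the sum over $h$ of each monomial in $\mu_h$ of degree at most $k$, with expected error $O(n^{-1/2})$. Fit $k$ points of the unit ball to these sums. By Lemma 3, they match the true means with expected error $O(n^{-1/(2k)})$. The same bound holds for the total variation distance between the fitted and true laws of $(x,l)$. The excess error of the fitted Bayes clustering is at most twice that distance.

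For the lower bound, place the means in the first two coordinates, at radius $a$ and angles $\theta+2\pi h/k$, with $\theta\in\{0,\pi/k\}$. Consider a component of $s$ points with given answers. The likelihood ratio $\Lambda_\theta$ against $a=0$ is the average, over consistent labelings, of $\exp(\langle\mu,x\rangle-\|\mu\|^2/2)$. Here $x$ and $\mu$ are the stacked features and means, and $\|\mu\|^2=sa^2$.

The part of this exponential of Hermite degree $m$ is homogeneous of degree $m$ in $\mu$. Under the standard Gaussian measure its $L^2$ norm is $\|\mu\|^m/\sqrt{m!}$. By hypercontractivity, its $L^4$ norm is at most $3^{m/2}$ times that. As in Lemma 5, the averaged terms with $m<k$ do not depend on $\theta$. Therefore
$$\|\Lambda_0-\Lambda_{\pi/k}\|_4\le2\sum_{m\ge k}\frac{(3sa^2)^{m/2}}{\sqrt{m!}}\le C(sa^2)^{k/2}e^{3sa^2}.$$
Jensen's inequality gives $\mathbf E\Lambda_\theta^{-2}\le e^{3sa^2}$. By Cauchy–Schwarz, the $\chi^2$ divergence is at most $C(sa^2)^ke^{8sa^2}$. For small $a$, Lemma 4 with $t=1$ bounds the total divergence by $Cna^{2k}$.

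It remains to bound $\Gamma$. Take any $x$ whose first two coordinates have radius in $[1,2]$ and angle in $[\pi/(4k),3\pi/(4k)]$. The two Bayes clusterings partition its $2k$ rotations by multiples of $\pi/k$ differently. So a given clustering mislabels one of these rotations under one of the two distributions, at a cost of at least $ca$ times the standard Gaussian density at $x$. Integrating over $x$ gives $\Gamma\ge ca$. Take $a=cn^{-1/(2k)}$. ■

## 7 Related Work

Bao et al. [6] proved an $O(Q^{-1/4})$ excess error bound for two classes and independent pairs, and noted that their multiclass extension had no guarantee. For $k=2$, Theorem 1(a) has the same exponent and does not depend on $n$. Zhang et al. [20] pointed out that multiclass learning from pairs need not be consistent. Nguyen, Ibrahim and Fu [15] obtained guarantees under anchor-point or scattering conditions on the class probabilities. In their model, answers are drawn independently for each pair given the features. In ours each point has one label, so overlapping pairs carry additional information, which Theorem 1 quantifies.

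Ailon, Begleiter and Ezra [1] proved benefits of active sampling for the pairwise disagreement loss. That loss can be estimated from isolated pairs, so the obstruction studied here does not arise for it. Other work uses same-cluster queries to recover the partition of a given dataset exactly, under a margin condition [3], with side information [14], or in few rounds [10].

Rabani, Schulman and Swamy [16] and Vandermeulen and Scott [18] showed that groups of $2k-1$ observations from one component are necessary and sufficient to identify a general mixture of $k$ components. Groups of size $k$ suffice here because a must-link path on $t$ points weights class $h$ by $\pi_h^t$, which makes the moments unweighted power sums. Triples are known to suffice for linearly independent components [2, 18], and the upper bound in Theorem 3 follows that idea.

Reducing the dimension with second moments before using higher ones is an idea taken from [16] and from Doss et al. [11], whose rate for Gaussian mixtures also has two terms. Lower bounds by moment matching, including under a group action, are well established [5, 19]. The exponent $1/(2k)$ for unsupervised estimation of equally weighted atoms appears in [13]. What Theorem 4 adds is that linearly many random constraints do not improve it. The counts of small components go back to Erdős and Rényi [12].

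To our knowledge, the dependence on $n$ in Theorem 1, its second regime, and the optimality of a fixed constraint graph are new.

## 8 Conclusions and Future Work

We have determined, up to constant factors, how many random or selected constraints are needed to reach a given clustering accuracy. With three or more classes, the cost of random constraints grows polynomially with the size of the dataset, while the cost of selected constraints does not. In the minimax sense, the gain comes from the shape of the constraint graph, and a good graph can be chosen in advance.

Three questions remain. First, for fixed $d$ the error falls from order $n^{-1/(2k)}$ to order $n^{-1/(2k-2)}$ somewhere between $Q=n/4$ and $Q=40kn$, and we have not located the transition within this window. Second, we have not optimized the dependence on $k$, where adaptivity and the use of features may well help. Third, our bounds count constraints only, and `MomentCluster` need not be computationally efficient.

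## A Appendix

**A.1 Disjoint paths.**

**LEMMA 6.** *Let $t\le k$, and consider a random graph on $m\ge1$ points with edge probability $p>0$. Put $N=m\min(1,mp)^{t-1}$. With probability at least $1-C/N$, the graph contains at least $cN$ vertex-disjoint paths on $t$ points.*

*Proof.* The claim is trivial if $t=1$ or $m<2t$. Otherwise, delete edges at random if necessary, so that $p\le1/m$. Let $X$ count the components that are paths on $t$ points. Then
$$\mathbf EX\ge\tfrac12\,m(m-1)\cdots(m-t+1)\,p^{t-1}(1-p)^{tm}\ge cN.$$
Distinct components are disjoint, and the events that two disjoint sets form such components share only the $t^2$ pairs between them. Hence $\mathbf E[X(X-1)]\le(1-p)^{-t^2}(\mathbf EX)^2$, and so $\mathrm{Var}\,X\le\mathbf EX+Cp(\mathbf EX)^2$. Since $p\le1/m\le1/N$, Chebyshev's inequality completes the proof. ■

**A.2 Proof of Lemma 2.** Say that a point of $V_i$ is *caught* by class $h$ if it has a must-link to a member of $K_h$. A point of class $h$ is caught with probability $1-w_h$, independently across points.

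Put $\pi_h^+=\max(\pi_h,\rho)$. Then $n\pi_h^+\ge n\rho\ge1$ and $w_h\pi_h^+\le80\rho$. We use the following elementary fact. If $n\kappa\ge1$, a binomial frequency over $n_0$ trials with mean $O(\kappa)$ has $s$-th moment $O(\kappa^s)$, for each fixed $s>0$.

*Anchored classes.* Let $\hat\nu_h(S)$ be the number of points caught by $h$ with feature in $S$, divided by $n_0(1-w_h)$. Since $1-w_h\ge1/2$, inequality (2.1) gives
$$\mathbf E\sup_{\mathcal G}|\hat\nu_h-\nu_h|^2\le Cd'\pi_h/n.$$
This proves the first claim.

Write $\nu^{\otimes t}(S_1,\dots,S_t)=\nu(S_1)\cdots\nu(S_t)$. Replacing one factor at a time gives
$$\sup_{\mathcal G^t}|\hat\nu_h^{\otimes t}-\nu_h^{\otimes t}|\le t\,\max(\hat\nu_h(\mathcal X),\pi_h)^{t-1}\sup_{\mathcal G}|\hat\nu_h-\nu_h|.$$
By Cauchy–Schwarz and $w_h\le1$,
$$\text{(A.1)}\qquad\mathbf E\sup_{\mathcal G^t}w_h^t\,|\hat\nu_h^{\otimes t}-\nu_h^{\otimes t}|\le Cw_h^t(\pi_h^+)^{t-1/2}\sqrt{d'/n}\le C\rho^{t-1/2}\sqrt{d'/n}.$$

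*Uncaught points.* A point is uncaught with probability $q=\sum_hw_h\pi_h\le80k\rho$. Let $U$ be the set of uncaught points, and put $m=|U|$ and $\hat q=m/n_0$. Given $U$, its points are independent with class measures $w_h\nu_h/q$. The constraint graph on $U$ is independent of their features and labels.

Choose a largest family of vertex-disjoint paths on $t$ points in this graph, without looking at features or answers. Let $\hat B(S_1,\dots,S_t)$ be the fraction of these paths on which every constraint is a must-link and the successive features lie in $S_1,\dots,S_t$. Put $\hat B=0$ if there is no path. The paths are independent observations, and the event counted has probability
$$B=q^{-t}\sum_{h=1}^kw_h^t\,\nu_h^{\otimes t}.$$

Products of $t$ sets from $\mathcal G$ form a family of VC dimension $O(d')$, and both $B$ and $\hat B$ lie in $[0,1]$. For $m\ge1$, inequality (2.1) and Lemma 6 therefore give
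$$\mathbf E\big[\sup|\hat B-B|\ \big|\ U\big]\le C\sqrt{d'/m}\,\big(1+(mp)^{-(t-1)/2}\big).$$
Since $m\asymp n\hat q$ and $mp\asymp\lambda\hat q$, it follows that
$$\text{(A.2)}\qquad\mathbf E\big[\hat q^{\,t}\sup|\hat B-B|\big]\le C\sqrt{d'/n}\ \mathbf E\big[\hat q^{\,t-1/2}+\hat q^{\,t/2}\lambda^{-(t-1)/2}\big]\le C\rho^t\sqrt{d'/M_t}.$$
Another application of Cauchy–Schwarz gives
$$\text{(A.3)}\qquad\mathbf E|\hat q^{\,t}-q^t|\le C\rho^{t-1/2}n^{-1/2}.$$

*The estimate.* Define
$$\hat T_t=\hat q^{\,t}\hat B-\sum_{h\text{ anchored}}w_h^t\,\hat\nu_h^{\otimes t}.$$
The same identity holds for $T_t$ with the hats removed. Add (A.1), (A.2) and (A.3), and note that $\rho^{t-1/2}n^{-1/2}=\rho^tM_1^{-1/2}\le\rho^tM_t^{-1/2}$. ■

**A.3 Proof of Lemma 3.** We use Ostrowski's theorem [8, Chapter VIII]. If two monic polynomials of degree $j$ have roots of modulus at most $K$, and their coefficients differ by at most $\gamma$, then their roots can be matched to within $C_{j,K}\gamma^{1/j}$.

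Let the lists be $(u_h)$ and $(u'_h)$. There is a unit vector $\xi$ such that
$$|\langle\xi,u_h-u'_{h'}\rangle|\ge c_{j,r}\|u_h-u'_{h'}\|\qquad\text{for all }h,h'.$$
Indeed, for small $c_{j,r}$ a uniformly random $\xi$ violates each of these $j^2$ conditions with probability less than $1/j^2$.

The first $j$ power sums of the numbers $\langle\xi,u_h\rangle$ and of the numbers $\langle\xi,u'_h\rangle$ differ by at most $C_{j,r}\gamma$. By Newton's identities, a bound of the same form holds for the coefficients of the monic polynomials with these roots. Ostrowski's theorem matches the projections to within $C_{j,r}\gamma^{1/j}$. By the choice of $\xi$, the same matching works for the points. ■
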